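\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\fg}{\mathfrak{g}}
\newcommand*{\DD}{\mathbb{D}}
\newcommand*{\id}{\mathds{1}}
\newcommand*{\tr}{\mathrm{tr}}
\allowdisplaybreaks

\title{For fermions, the covariance matrix is pretty good}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
Finding the Gaussian state closest to a given fermionic state in R\'enyi divergence is a nonconvex problem, whereas the Gaussian state with the same covariance matrix is explicit. We show that on $n\geq4$ modes the explicit choice costs at most a factor $1+n(1-\alpha)/\alpha$, for the Petz and sandwiched R\'enyi divergences of every order $\alpha\in(0,1)$. For states with at most $N\geq2$ particles, compared with number-conserving Gaussian states, the factor is $1+2N(1-\alpha)/\alpha$ for any finite number of modes. Both factors are optimal, the second as soon as there are $2N$ modes. They follow from a criterion for the maximum-entropy states of any Lie algebra of observables on a finite-dimensional system, which reduces the question to a bound on variances. The factor $1/\alpha$ recently found for the marginal is its simplest case.
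\end{abstract}

\section{Introduction}
The distance of a state from a family $\cE$ of simple states can be quantified by
\begin{equation}\label{eq:problem}
\inf_{\sigma_B\in\cE}\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
Throughout, $\DD_\alpha$ is either the Petz or the sandwiched R\'enyi divergence of order $\alpha\in(0,1)$, the state $\tau_A$ is fixed, and $A$ may be trivial. When $\sigma_B$ is unrestricted, Schmitt, Jiang, Li and Renes~\cite{SJLR} showed that the marginal $\rho_B$ attains~\eqref{eq:problem} up to a factor $1/\alpha$. The marginal is the state that reproduces the expectation values of all observables on $B$. We ask what remains of their result if only some observables are reproduced. The marginal is then replaced by the maximum-entropy state $\pi_B$~\cite{Jaynes}, and it competes with the other Gibbs states of the same observables. For the relative entropy it is the exact optimizer. Is it still pretty good for $\alpha<1$?

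Our first main result answers this for the quadratic observables of $n\geq4$ fermionic modes. If $\pi_B$ is the Gaussian state with the covariance matrix of $\rho_B$, then
\begin{equation}\label{eq:main1}
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)\leq\Big(1+n\,\frac{1-\alpha}{\alpha}\Big)\min_{\sigma_B\ \mathrm{Gaussian}}\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B),
\end{equation}
and the factor is optimal. At $\alpha=1/2$ this says that a state with fidelity $F$ to some Gaussian state has fidelity at least $F^{n+1}$ to the Gaussian state with its own covariance matrix.

Our second main result removes the dependence on the number of modes. Call a Gaussian state \emph{free} if it commutes with the particle number; the pure free states are the Slater determinants. If $\rho_B$ has at most $N\geq2$ particles and $\pi_B$ is the free state with the same one-particle density matrix, then
\begin{equation}\label{eq:main2}
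\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)\leq\Big(1+2N\,\frac{1-\alpha}{\alpha}\Big)\min_{\sigma_B\ \mathrm{free}}\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
This factor is optimal when there are at least $2N$ modes. For a pure state, trivial $A$ and the sandwiched divergence of order $1/2$, the left-hand side is the measure of electron correlation of Gottlieb and Mauser~\cite{GM05}. That measure is therefore within a factor $2N+1$ of its minimum over all free states. The exact statement for the relative entropy is in~\cite{GM14}.

The proofs have three steps. The first two apply to any Lie algebra of observables, a setting in which expectation values are known to act as generalized marginals~\cite{BKOV}. Complex interpolation shows that the factor $1+K(1-\alpha)/\alpha$ follows from the trace inequality
\begin{equation}\label{eq:trace}
\tr\big[\rho\,\pi^{-\frac1{2K}}\sigma^{\frac1K}\pi^{-\frac1{2K}}\big]\leq1\qquad\text{for all }\sigma\in\cE
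\end{equation}
on the system $B$. A mountain pass argument then reduces~\eqref{eq:trace} to its second-order version at $\sigma=\pi$. This version asks that no state fluctuate more than its maximum-entropy state would at $K$ times the temperature, in the sense of~\eqref{eq:fluct} below. Finally, we derive this variance bound with $K=n$ and $K=2N$ from the anticommutation relations.

The closest earlier result for Gaussian states that we know concerns the trace distance. The perturbation bound of Bittel, Mele, Eisert and Leone~\cite{BMEL} and the triangle inequality give a factor of order $n$ there. Converted to fidelity, this turns an optimal infidelity $\varepsilon$ into $O(n\sqrt\varepsilon)$, whereas~\eqref{eq:main1} gives $(n+1)\varepsilon$. Our interpolation step uses the technique of~\cite{Beigi,Dupuis}. It passes through a comparison of two R\'enyi orders, of the kind known for conditional entropies~\cite{TBH,RGT}. Our second step is a noncommutative counterpart of the classical passage from covariance bounds under all external fields to entropic independence~\cite{AJKPV}.

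\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces are finite-dimensional, and a power of a singular positive operator is taken on its support. We write $\|X\|_r=(\tr|X|^r)^{1/r}$ for all $r>0$, and $\|X\|_\infty$ for the operator norm. H\"older's inequality holds for all positive exponents. The Petz and sandwiched divergences can both be written as
\begin{equation}\label{eq:div}
\DD_\alpha(\rho\|\eta)=-\frac2q\log\big\|\rho^{p/2}\eta^{q/2}\big\|_{2/(p+q)},
\end{equation}
with $(p,q)=(\alpha,1-\alpha)$ and $(p,q)=(1,\frac{1-\alpha}{\alpha})$, respectively. In both cases $0<p\leq1$ and $q/p=(1-\alpha)/\alpha$.

A \emph{Lie algebra of observables} on $B$ is a real vector space $\fg$ of Hermitian operators that contains $\id$ and is closed under $i[\cdot,\cdot]$. Its complex span $\fg_{\mathbb C}$ is invariant under conjugation by $e^X$ for $X\in\fg_{\mathbb C}$. Its Gibbs states form the manifold
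\begin{equation}
\cE=\{e^H/\tr[e^H]:H\in\fg\},
\end{equation}
which we identify with the vector space of traceless $H\in\fg$. A state $\rho$ \emph{matches} $\pi\in\cE$ if $\tr[\rho H]=\tr[\pi H]$ for all $H\in\fg$. Every full-rank state matches exactly one $\pi\in\cE$. The states that match some $\pi\in\cE$ form a relatively open set, on which $\pi$ depends continuously on the state~\cite{Wichmann}. Once $\pi$ is fixed, we call $X$ \emph{centered} if $\tr[\pi X]=0$.

Let $\pi=\sum_xp_x|x\rangle\langle x|$ and $K\geq1$. We define
\begin{equation}\label{eq:VK}
V_K(X)=\sum_{x,y}|\langle x|X|y\rangle|^2\,m_K(p_x,p_y),\qquad m_K(s,t)=\frac{s-t}{(s/t)^{1/K}-1},
\end{equation}
with $m_K(s,s)=Ks$. Then $V_1(X)=\tr[\pi X^\dagger X]$, and
\begin{equation}\label{eq:mK}
m_K(t,s)-m_K(s,t)=s-t,\qquad m_K(s,t)+m_K(t,s)=(s-t)\coth\frac{\log(s/t)}{2K}.
\end{equation}
Hence $V_K(H)$ increases strictly with $K$ for Hermitian $H\neq0$. The second identity also shows that $V_K$ is the fluctuation--dissipation formula for the variance in $\pi$, with the response function unchanged and the temperature multiplied by $K$. We say that a state $\rho$ matching $\pi$ obeys the \emph{variance bound} with constant $K$ if
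\begin{equation}\label{eq:fluct}
\tr[\rho H^2]\leq V_K(H)\qquad\text{for all centered }H\in\fg.
\end{equation}

We use two standard tools. The first is the three-lines theorem. Let $G$ be a matrix-valued function that is bounded and continuous on $0\leq\mathrm{Re}\,w\leq1$ and holomorphic inside. For $r_0,r_1\in(0,\infty]$, $\lambda\in[0,1]$ and $1/r=(1-\lambda)/r_0+\lambda/r_1$,
\begin{equation}\label{eq:three}
\|G(\lambda)\|_r\leq\sup_{t\in\mathbb R}\|G(it)\|_{r_0}^{1-\lambda}\,\sup_{t\in\mathbb R}\|G(1+it)\|_{r_1}^{\lambda}.
\end{equation}
For exponents at least one see~\cite{Beigi}. Smaller exponents are covered by the log-majorization argument of~\cite{HKT}. Indeed, $\log\|\wedge^kG(w)\|_\infty$ is subharmonic for each $k$. The ordered logarithms of the singular values of $G(\lambda)$ are thus weakly majorized by their average over the boundary with respect to harmonic measure, and H\"older's and Jensen's inequalities give~\eqref{eq:three}.

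The second tool is the finite-dimensional mountain pass theorem~\cite[Ch.~II, Thm.~1.1]{Struwe}. If a smooth function on $\mathbb R^m$ tends to $-\infty$ at infinity and has two distinct strict local maxima, then it has a critical point that is not a strict local maximum.

\section{Maximum-entropy bound}\label{sec:general}
Fix a Lie algebra of observables $\fg$ on a system $B$ of dimension $d$. The general criterion rests on four lemmas. The first identifies the variance bound as a condition on a Hessian.

\begin{lemma}\label{lem:hessian}
Let $\theta\in(0,1]$, let $W\geq0$ be nonzero, and define on $\cE$
\begin{equation}
\Psi(\sigma)=\tr[W\sigma^\theta],\qquad \rho_\sigma=\sigma^{\theta/2}W\sigma^{\theta/2}/\Psi(\sigma).
\end{equation}
For a smooth curve $\sigma_t$ in $\cE$ with $\sigma_0=\pi$, put $H=\pi^{-\theta/2}(\sigma_t^\theta)'|_{t=0}\,\pi^{-\theta/2}$. The map $\sigma_0'\mapsto H$ is a linear bijection from the tangent space at $\pi$ onto the centered elements of $\fg$, and
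\begin{equation}\label{eq:first}
(\log\Psi(\sigma_t))'|_{t=0}=\tr[\rho_\pi H].
\end{equation}
Thus $\pi$ is a critical point of $\Psi$ exactly when $\rho_\pi$ matches $\pi$. In that case
\begin{equation}\label{eq:second}
(\log\Psi(\sigma_t))''|_{t=0}=\tr[\rho_\pi H^2]-V_{1/\theta}(H).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_t=\pi^{-\theta/2}\sigma_t^\theta\pi^{-\theta/2}$. Then $Y_0=\id$, $Y_0'=H$ and $\Psi(\sigma_t)=\Psi(\pi)\,\tr[\rho_\pi Y_t]$, which gives~\eqref{eq:first}. By Duhamel's formula,
\begin{equation}
Y_t^{-1}Y_t'=\int_0^\theta\pi^{\theta/2}\sigma_t^{-s}\,(\log\sigma_t)'\,\sigma_t^{s}\pi^{-\theta/2}\,ds\in\fg_{\mathbb C}.
\end{equation}
Evaluating this and its derivative at $t=0$ shows that $H\in\fg$ and $Y_0''-H^2\in\fg$. Next,
\begin{equation}\label{eq:normalization}
\tr[\sigma_t^{1-\theta}(\sigma_t^\theta)']=\theta\,\tr[\sigma_t']=0,
\end{equation}
so $H$ is centered. The map $\sigma_0'\mapsto H$ is injective, and both spaces have dimension $\dim\fg-1$. This proves the claims about the bijection and the critical points.

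Suppose that $\rho_\pi$ matches $\pi$. Since $Y_0''-H^2\in\fg$,
\begin{equation}\label{eq:swap}
\tr[\rho_\pi Y_0'']=\tr[\rho_\pi H^2]-\tr[\pi H^2]+\tr[\pi Y_0''].
\end{equation}
We differentiate~\eqref{eq:normalization} and express the first derivatives by divided differences in the eigenbasis of $\pi$. This gives
\begin{equation}
-\tr[\pi Y_0'']=\tr[(\sigma_t^{1-\theta})'(\sigma_t^\theta)']\big|_{t=0}
=\sum_{x,y}|\langle x|H|y\rangle|^2\,(p_xp_y)^\theta\,\frac{p_x^{1-\theta}-p_y^{1-\theta}}{p_x^\theta-p_y^\theta},
\end{equation}
where the quotient is read as a limit if $p_x=p_y$. The term $\tr[\pi H^2]$ adds $p_y$ to each coefficient, and the sum is $p_y^\theta(p_x-p_y)/(p_x^\theta-p_y^\theta)=m_{1/\theta}(p_x,p_y)$. Now~\eqref{eq:second} follows from~\eqref{eq:swap}.
\end{proof}

To treat a bounded particle number later, we allow a restriction on the support. We call a nonzero projection $\Pi$ \emph{admissible} if it commutes with $\fg$ and, for all $c>0$ and $\theta\in(0,1)$, the set
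\begin{equation}\label{eq:C}
\cC_{c,\theta}=\Big\{\sigma\in\cE:\ \tr[\sigma H]\geq c\,\frac{\tr[\Pi\sigma^\theta H]}{\tr[\Pi\sigma^\theta]}\ \text{ for all }H\in\fg\text{ with }H\geq0\Big\}
\end{equation}
is compact. The set is closed in $\cE$, so this only requires $\log\sigma$ to be bounded on it.

\begin{lemma}\label{lem:compact}
The projection $\Pi=\id$ is admissible.
\end{lemma}

\begin{proof}
Suppose that $\sigma_j\in\cC_{c,\theta}$ and $\|\log\sigma_j\|_\infty\to\infty$. The set $\cC_{c,\theta}$ is invariant under conjugation by the group generated by $e^{i\fg}$. Since $i\fg$ is a subalgebra of $\mathfrak u(d)$, this group conjugates every element of $\fg$ into one fixed maximal commuting subspace of $\fg$. We may therefore assume that all $\sigma_j$ are diagonal in the same basis.

Along a subsequence, $-\log\sigma_j/\|\log\sigma_j\|_\infty$ converges to a diagonal $H\in\fg$ with $H\geq0$ and $H\neq0$. The eigenvalues of $\sigma_j$ on the support of $H$ tend to zero, so $\tr[\sigma_jH]/\tr[\sigma_j^\theta H]\to0$. By~\eqref{eq:C} this ratio is at least $c/d$, a contradiction.
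\end{proof}

\begin{lemma}\label{lem:global}
Let $\Pi$ be admissible and $K\geq1$. Consider all pairs of a state $\rho$ supported in the range of $\Pi$ and a state $\pi\in\cE$ that it matches. The variance bound~\eqref{eq:fluct} holds for all such pairs if and only if the trace inequality~\eqref{eq:trace} holds for all such pairs.
\end{lemma}

\begin{proof}
For such a pair and $\theta\in(0,1]$, set $W=\pi^{-\theta/2}\rho\,\pi^{-\theta/2}$. In the notation of Lemma~\ref{lem:hessian} we have $\Psi(\pi)=1$ and $\rho_\pi=\rho$, so $\pi$ is a critical point. For $\theta=1/K$, inequality~\eqref{eq:trace} says that $\pi$ is a global maximum. By~\eqref{eq:second} it implies~\eqref{eq:fluct}.

For the converse, it suffices by continuity to show that $\pi$ is a global maximum when $\theta<1/K$ and the support of $\rho$ is the whole range of $\Pi$. Then $w_-\Pi\leq W\leq w_+\Pi$ for some $w_\pm>0$. For $\delta\geq0$ define
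\begin{equation}
f_\delta(\sigma)=\log\Psi(\sigma)+\delta\,\theta\log\det\sigma .
\end{equation}
At any critical point $\sigma$ of $f_0$, the state $\rho_\sigma$ matches $\sigma$ and is supported in the range of $\Pi$. The hypothesis applies to this pair, and $V_K(H)<V_{1/\theta}(H)$ for $H\neq0$. By~\eqref{eq:second}, the Hessian of $f_0$ is negative definite at every critical point.

Along a curve as in Lemma~\ref{lem:hessian}, the derivative of $\theta\log\det\sigma_t$ at $t=0$ is $\tr[H]$. A critical point $\sigma$ of $f_\delta$ is therefore matched by $(\rho_\sigma+\delta\id)/(1+\delta d)$, which is a convex combination of $\rho_\sigma$ and $\id/d$. Both of these states dominate $c\,\Pi\sigma^\theta/\tr[\Pi\sigma^\theta]$ with $c=\min\{w_-/w_+,1/d\}$. So the critical points of all the $f_\delta$ lie in the compact set $\cC_{c,\theta}$.

It follows that for small $\delta>0$ every critical point of $f_\delta$ has a negative definite Hessian. Otherwise, exceptions with $\delta\to0$ would accumulate at a critical point of $f_0$ whose Hessian is not negative definite. For $\delta>0$, the function $f_\delta$ tends to $-\infty$ at infinity. By the mountain pass theorem it has only one critical point when $\delta$ is small, and this point is its global maximum.

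The implicit function theorem provides critical points $\pi_\delta$ of $f_\delta$ with $\pi_\delta\to\pi$ as $\delta\to0$. Hence $f_\delta(\sigma)\leq f_\delta(\pi_\delta)$ for all $\sigma\in\cE$, and the limit $\delta\to0$ gives $\Psi(\sigma)\leq\Psi(\pi)$.
\end{proof}

\begin{lemma}\label{lem:interpolation}
Let $\rho_{AB}$ and $\tau_A$ be states, and suppose that $\rho_B$ and $\pi_B\in\cE$ satisfy~\eqref{eq:trace}. Then, for all $\alpha\in(0,1)$ and $\sigma_B\in\cE$,
\begin{equation}\label{eq:general}
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)\leq\Big(1+K\,\frac{1-\alpha}{\alpha}\Big)\,\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=1/K$ and take $p,q$ from~\eqref{eq:div}. Note that $\pi^{it}\sigma\pi^{-it}\in\cE$ for all real $t$. Consider first
\begin{equation}
G_1(w)=\rho_{AB}^{w/2}\big(\id_A\otimes\pi^{-w\theta/2}\sigma^{w\theta/2}\big).
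\end{equation}
We have $\|G_1(it)\|_\infty\leq1$. We also have $\|G_1(1+it)\|_2\leq1$, by~\eqref{eq:trace} for a rotated copy of $\sigma$. So~\eqref{eq:three} at $\lambda=p$ gives
\begin{equation}\label{eq:Lp}
\big\|\rho_{AB}^{p/2}\big(\id_A\otimes\pi^{-p\theta/2}\sigma^{p\theta/2}\big)\big\|_{2/p}\leq1\qquad\text{for all }\sigma\in\cE.
\end{equation}
Write $M_s(\eta)=\|\rho_{AB}^{p/2}\eta^{s/2}\|_{2/(p+s)}$, and consider next
\begin{equation}
G_2(w)=\rho_{AB}^{p/2}\big(\tau^{(1-w)q/2}\otimes\pi^{(1-w)q/2-wp\theta/2}\,\sigma^{wp\theta/2}\big).
\end{equation}
Here $\|G_2(it)\|_{2/(p+q)}=M_q(\tau\otimes\pi)$, and $\|G_2(1+it)\|_{2/p}\leq1$ by~\eqref{eq:Lp} for a rotated copy of $\sigma$. At $\lambda=q/(q+p\theta)$ the exponent of $\pi$ vanishes, and $G_2(\lambda)=\rho_{AB}^{p/2}(\tau\otimes\sigma)^{s/2}$ with $s=(1-\lambda)q$. Since $\|(\tau\otimes\sigma)^{(q-s)/2}\|_{2/(q-s)}=1$,
\begin{equation}
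M_q(\tau\otimes\sigma)\overset{\text{H\"older}}{\leq}M_s(\tau\otimes\sigma)\overset{\eqref{eq:three}}{\leq}M_q(\tau\otimes\pi)^{1-\lambda}.
\end{equation}
Applying $-\frac2q\log$ and using $1/(1-\lambda)=1+Kq/p$ gives~\eqref{eq:general}.
\end{proof}

Lemmas~\ref{lem:compact}, \ref{lem:global} and~\ref{lem:interpolation} together give the criterion.

\begin{theorem}\label{thm:general}
Let $\fg$ be a Lie algebra of observables on $B$, let $K\geq1$, and let $\Pi$ be the identity or any other admissible projection. Suppose that the variance bound~\eqref{eq:fluct} holds for every state that is supported in the range of $\Pi$ and matches an element of $\cE$. If $\rho_B$ is such a state and matches $\pi_B$, then for every extension $\rho_{AB}$, every state $\tau_A$ and every $\alpha\in(0,1)$,
\begin{equation}
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)\leq\Big(1+K\,\frac{1-\alpha}{\alpha}\Big)\inf_{\sigma_B\in\cE}\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
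\end{equation}
\end{theorem}

\begin{remark}[One marginal and several]\label{rem:product}
If $\fg$ contains all observables, then $\pi_B=\rho_B$ and~\eqref{eq:fluct} is an equality with $K=1$. This recovers the factor $1/\alpha$ of~\cite{SJLR}. If $B=B_1\cdots B_k$ and $\fg$ consists of the sums of single-site observables, then $\cE$ is the set of full-rank product states and $\pi_B=\rho_{B_1}\otimes\dots\otimes\rho_{B_k}$. Here~\eqref{eq:general} holds with $K=k$, whereas applying~\cite{SJLR} once for each site gives the factor $\alpha^{-k}$.
\end{remark}

\begin{proof}
The map $(\sigma_1,\dots,\sigma_k)\mapsto\sigma_1^{1/k}\otimes\dots\otimes\sigma_k^{1/k}$ is jointly operator concave~\cite{Ando}. For $\theta=1/k$ and $W=\pi^{-\theta/2}\rho_B\pi^{-\theta/2}$, the critical point $\pi$ of $\Psi$ is thus a global maximum. This is~\eqref{eq:trace}, and Lemma~\ref{lem:interpolation} applies.
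\end{proof}

\section{Fermionic bounds}\label{sec:fermions}
We now prove~\eqref{eq:main1} and~\eqref{eq:main2}. We first reduce the variance bound to an estimate on transition amplitudes, and then prove that estimate in each case.

Let $B$ be the Fock space of $n$ modes with annihilation operators $c_1,\dots,c_n$. Put $c_{-j}=c_j^\dagger$ and $\hat n_a=c_a^\dagger c_a$. In both cases $\fg_{\mathbb C}$ is spanned by $\id$ and the operators $c_a^\dagger c_b$. In the \emph{Gaussian case} the indices $a,b$ run over $\{\pm1,\dots,\pm n\}$, and the closure of $\cE$ is the set of Gaussian states. In the \emph{free case} they run over $\{1,\dots,n\}$, and the closure of $\cE$ is the set of free states.

Let $\rho$ match $\pi\in\cE$. We can choose the modes so that
\begin{equation}\label{eq:normalform}
\pi=\prod_{j=1}^n\big(\nu_j\hat n_j+(1-\nu_j)(\id-\hat n_j)\big),\qquad 0<\nu_j<1,
\end{equation}
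see for instance~\cite{Bravyi}. In the free case this change of modes preserves the particle number. Write $\bar\nu_a=1-\nu_a$ and $\nu_{-j}=\bar\nu_j$. Then $\tr[\rho\,c_a^\dagger c_b]=\nu_a\delta_{ab}$, so the operators
\begin{equation}
E_{ab}=c_a^\dagger c_b-\nu_a\delta_{ab}\id
\end{equation}
are centered. They satisfy $E_{ab}^\dagger=E_{ba}$, and in the Gaussian case also $E_{-b,-a}=-E_{ab}$ and $E_{a,-a}=0$. In the free case let $I$ be the set of all pairs $(a,b)$. In the Gaussian case let $I$ contain one element of each set $\{(a,b),(-b,-a)\}$ with $b\neq-a$. Every centered $X\in\fg_{\mathbb C}$ is then uniquely of the form $X=\sum_Ix_{ab}E_{ab}$.

Set $P_{ab}=\tr[\pi E_{ab}^\dagger E_{ab}]=\bar\nu_a\nu_b$. We claim that
\begin{equation}\label{eq:Vdiag}
V_K(X)=\sum_I|x_{ab}|^2\,m_K(P_{ba},P_{ab}).
\end{equation}
In the occupation basis, the $E_{ab}$ with $(a,b)\in I$ and $a\neq b$ occupy disjoint sets of off-diagonal entries. Each nonzero entry $\langle x|E_{ab}|y\rangle$ has modulus one and satisfies $p_x/p_y=P_{ba}/P_{ab}$, and the corresponding $p_y$ sum to $P_{ab}$. The $E_{aa}$ are diagonal and uncorrelated under $\pi$, with variance $P_{aa}$. Since $m_K$ is homogeneous of degree one, \eqref{eq:Vdiag} follows.

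Two more abbreviations will be useful:
\begin{equation}\label{eq:u}
\omega_{ab}=P_{ba}-P_{ab}=\nu_a-\nu_b,\qquad u_{ab}=K\Big(\frac1{\nu_b}+\frac1{\bar\nu_a}\Big)^{-1}.
\end{equation}
The following scalar inequality is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
If $K\geq4$ and $\omega_{ab}\geq0$, then $u_{ba}-u_{ab}\geq2\omega_{ab}$ and
\begin{equation}\label{eq:scalar}
\frac{u_{ab}}2+\sqrt{\frac{u_{ab}}2\Big(u_{ba}-\omega_{ab}-\frac{u_{ab}}2\Big)}\leq m_K(P_{ba},P_{ab}).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:amplitudes}
Let $K\geq4$, let $\rho$ match $\pi$, and let $\psi$ be a purification of $\rho$. Suppose that for every unit vector $\phi\perp\psi$ the amplitudes $t_{ab}=\langle\phi|c_a^\dagger c_b|\psi\rangle$ satisfy
\begin{equation}\label{eq:amplitudes}
\sum_I|t_{ab}|^2\Big(\frac1{\nu_b}+\frac1{\bar\nu_a}\Big)\leq K.
\end{equation}
Then $\rho$ obeys the variance bound~\eqref{eq:fluct} with constant $K$.
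\end{lemma}

\begin{proof}
Let $S$ be the Hermitian matrix of the form $x\mapsto\tr[\rho X^\dagger X]=\|X\psi\|^2$ on $\mathbb C^I$. Let $U$, $U'$ and $\Omega$ be the diagonal matrices whose entries at $(a,b)$ are $u_{ab}$, $u_{ba}$ and $\omega_{ab}$.

The vectors $E_{ab}\psi$ are orthogonal to $\psi$. So~\eqref{eq:amplitudes} says that the adjoint of the map $x\mapsto\sum_Ix_{ab}u_{ab}^{-1/2}E_{ab}\psi$ is a contraction. The map itself is then a contraction, which means $S\leq U$. Applying this bound to $X^\dagger=\sum_I\overline{x_{ab}}\,E_{ba}$ gives $\tr[\rho XX^\dagger]\leq\sum_Iu_{ba}|x_{ab}|^2$, where in the Gaussian case we use $u_{-b,-a}=u_{ab}$. The commutator $[X,X^\dagger]$ belongs to $\fg$, so
\begin{equation}
\tr[\rho XX^\dagger]-\tr[\rho X^\dagger X]=\tr\big[\pi[X,X^\dagger]\big]=V_1(X^\dagger)-V_1(X)=\sum_I\omega_{ab}|x_{ab}|^2.
\end{equation}
Both traces on the left are nonnegative. We have therefore confined $S$ to two operator intervals,
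\begin{equation}\label{eq:intervals}
0\leq S\leq U,\qquad-\Omega\leq S\leq U'-\Omega.
\end{equation}

We enlarge these intervals so that they have a common midpoint. Define diagonal matrices $C,R,R'$ by the following entries at $(a,b)$:
\begin{equation}
(C,R,R')=\begin{cases}
\big(\tfrac12u_{ab},\ \tfrac12u_{ab},\ u_{ba}-\omega_{ab}-\tfrac12u_{ab}\big)&\text{if }\omega_{ab}\geq0,\\[1mm]
\big(\tfrac12u_{ba}-\omega_{ab},\ u_{ab}+\omega_{ab}-\tfrac12u_{ba},\ \tfrac12u_{ba}\big)&\text{if }\omega_{ab}<0.
\end{cases}
\end{equation}
Apply the first claim of Lemma~\ref{lem:scalar} to $(a,b)$ in the first line and to $(b,a)$ in the second. It shows that $R,R'>0$ and that, entry by entry,
\begin{equation}
[0,U]\subseteq[C-R,C+R],\qquad[-\Omega,U'-\Omega]\subseteq[C-R',C+R'].
\end{equation}
By~\eqref{eq:intervals}, the matrix $T=S-C$ satisfies $\pm T\leq R$ and $\pm T\leq R'$. The function
\begin{equation}
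G(w)=R^{-(1-w)/2}(R')^{-w/2}\;T\;R^{-(1-w)/2}(R')^{-w/2}
\end{equation}
thus has operator norm at most one on both boundary lines of the strip. By~\eqref{eq:three} the same holds at $w=1/2$, and so
\begin{equation}
S\leq C+(RR')^{1/2}.
\end{equation}
If $\omega_{ab}\geq0$, the entry of the right-hand side is at most $m_K(P_{ba},P_{ab})$ by~\eqref{eq:scalar}. If $\omega_{ab}<0$, it is at most $m_K(P_{ab},P_{ba})-\omega_{ab}$, which equals $m_K(P_{ba},P_{ab})$ by~\eqref{eq:mK}. With~\eqref{eq:Vdiag} we obtain $\tr[\rho X^\dagger X]\leq V_K(X)$ for every centered $X\in\fg_{\mathbb C}$.
\end{proof}

\subsection{Gaussian bound with \texorpdfstring{$n$}{n} modes}
In the Gaussian case, Bessel's inequality is enough to verify~\eqref{eq:amplitudes}.

\begin{theorem}\label{thm:gaussian}
Let $\alpha\in(0,1)$ and let $B$ consist of $n\geq4$ fermionic modes. Let $\rho_{AB}$ and $\tau_A$ be states, and let $\pi_B$ be the Gaussian state with the covariance matrix of $\rho_B$. Then
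\begin{equation}
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)\leq\Big(1+n\,\frac{1-\alpha}{\alpha}\Big)\min_{\sigma_B\ \mathrm{Gaussian}}\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
\end{theorem}

\begin{proof}
Take any state that matches an element of $\cE$, and let $\psi$, $\phi$ and $t_{ab}$ be as in Lemma~\ref{lem:amplitudes}. The vectors $c_b\psi/\sqrt{\nu_b}$ are orthonormal, and $t_{ab}=\langle c_a\phi|c_b\psi\rangle$. Hence
\begin{equation}\label{eq:bessel}
\sum_{a,b}\frac{|t_{ab}|^2}{\nu_b}\overset{\text{Bessel}}{\leq}\sum_a\|c_a\phi\|^2.
\end{equation}
The right-hand side equals $n$, because $\hat n_j+\hat n_{-j}=\id$. Since $\phi\perp\psi$, we have $t_{-b,-a}=-t_{ab}$. The pairs $(a,b)$ and $(-b,-a)$ therefore contribute $|t_{ab}|^2(1/\nu_b+1/\bar\nu_a)$ to the left-hand side together. This is~\eqref{eq:amplitudes} with $K=n$.

Lemma~\ref{lem:amplitudes} and Theorem~\ref{thm:general} with $\Pi=\id$ now give the claim for full-rank $\pi_B$ and $\sigma_B$. Appendix~\ref{app:singular} removes this restriction.
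\end{proof}

\subsection{Free bound with at most \texorpdfstring{$N$}{N} particles}
In the free case, let $\Pi_N$ project onto the states with at most $N$ particles. Inequality~\eqref{eq:bessel} bounds the terms with $1/\nu_b$ by the number of particles. Its mirror image would bound the terms with $1/\bar\nu_a$ by the number of holes, which grows with $n$. The next lemma shows that the number of particles controls these terms as well.

\begin{lemma}\label{lem:holes}
In the free case, let $\psi$ purify a state that matches $\pi$. For every unit vector $\phi\perp\psi$, the amplitudes $t_{ab}=\langle\phi|c_a^\dagger c_b|\psi\rangle$ satisfy
\begin{equation}
\sum_{a,b}\frac{|t_{ab}|^2}{\bar\nu_a}\leq\sum_a\nu_a .
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$, and let $e=\sum_{b\neq a}f_bc_b$ with $\sum_b|f_b|^2=1$, so that $\|e\|_\infty=1$. The vector $\xi=c_a^\dagger e\psi=-ec_a^\dagger\psi$ satisfies $\|\xi\|^2\leq\bar\nu_a$. It lies in the range of $\hat n_a$ and is orthogonal to $\psi$, so it is orthogonal to $\hat n_a\psi$. We apply Bessel's inequality for the vectors $\xi$ and $\hat n_a\psi$ to $\hat n_a\phi$, and maximize over $f$. This gives
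\begin{equation}\label{eq:row}
\sum_{b\neq a}\frac{|t_{ab}|^2}{\bar\nu_a}+\frac{|t_{aa}|^2}{\nu_a}\leq\|\hat n_a\phi\|^2.
\end{equation}
Likewise, $e^\dagger c_a\psi$ has squared norm at most $\nu_a$, lies in the range of $\id-\hat n_a$, and is orthogonal to $(\id-\hat n_a)\psi$. Since $\langle\phi|\id-\hat n_a|\psi\rangle=-t_{aa}$, the same argument gives
\begin{equation}\label{eq:column}
\sum_{b\neq a}\frac{|t_{ba}|^2}{\nu_a}+\frac{|t_{aa}|^2}{\bar\nu_a}\leq1-\|\hat n_a\phi\|^2.
\end{equation}
Add~\eqref{eq:row} and~\eqref{eq:column}, multiply by $\nu_a$, and sum over $a$. Every $|t_{ab}|^2$, diagonal or not, receives the total coefficient $\nu_a/\bar\nu_a+1=1/\bar\nu_a$.
\end{proof}

\begin{lemma}\label{lem:admissible}
In the free case, $\Pi_N$ is admissible for every $N\geq1$.
\end{lemma}

\begin{proof}
The projection commutes with $\fg$. Write $\sigma\in\cC_{c,\theta}$ in the form~\eqref{eq:normalform} and put $r_j=\nu_j/\bar\nu_j$. The state $\Pi_N\sigma^\theta/\tr[\Pi_N\sigma^\theta]$ is the distribution proportional to $\prod_jr_j^{\theta x_j}$ on the strings $x\in\{0,1\}^n$ with at most $N$ ones. Removing a particle preserves this constraint, so $\Pr[x_j=1]\leq r_j^\theta\Pr[x_j=0]$. Taking $H=\id-\hat n_j$ in~\eqref{eq:C} gives
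\begin{equation}
\frac1{1+r_j}\geq\frac c{1+r_j^\theta},
\end{equation}
which bounds every $r_j$ from above. Taking $H=\hat n_j$ and keeping only the string with a single particle in mode $j$ gives $r_j\geq\nu_j\geq c\,r_j^\theta/\prod_i(1+r_i^\theta)$. This bounds every $r_j$ away from zero.
\end{proof}

These two lemmas lead to our second main result.

\begin{theorem}\label{thm:free}
Let $\alpha\in(0,1)$ and $N\geq2$, and let $B$ consist of finitely many fermionic modes. Let $\rho_{AB}$ and $\tau_A$ be states such that $\rho_B$ is supported in the range of $\Pi_N$. If $\pi_B$ is the free state with the one-particle density matrix of $\rho_B$, then
\begin{equation}
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)\leq\Big(1+2N\,\frac{1-\alpha}{\alpha}\Big)\min_{\sigma_B\ \mathrm{free}}\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B).
\end{equation}
\end{theorem}

\begin{proof}
Take any state that is supported in the range of $\Pi_N$ and matches an element of $\cE$. Its amplitudes $t_{ab}$ do not change if $\phi$ is replaced by $\Pi_N\phi$. Inequality~\eqref{eq:bessel}, with indices in $\{1,\dots,n\}$, gives
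\begin{equation}
\sum_{a,b}\frac{|t_{ab}|^2}{\nu_b}\leq\sum_a\|c_a\Pi_N\phi\|^2\leq N.
\end{equation}
Lemma~\ref{lem:holes} gives $\sum_{a,b}|t_{ab}|^2/\bar\nu_a\leq\sum_a\nu_a\leq N$. So~\eqref{eq:amplitudes} holds with $K=2N\geq4$. The claim follows from Lemmas~\ref{lem:amplitudes} and~\ref{lem:admissible}, Theorem~\ref{thm:general} and Appendix~\ref{app:singular}.
\end{proof}

\begin{remark}[Small systems]
For $n\leq3$ in Theorem~\ref{thm:gaussian} and for $N=1$ in Theorem~\ref{thm:free}, the proofs give the factor $1+4(1-\alpha)/\alpha$. We do not claim that it is optimal there.
\end{remark}

\begin{remark}[Tightness of the bounds]\label{rem:tight}
For every $\alpha\in(0,1)$, the factor in Theorem~\ref{thm:gaussian} is attained, and so is the factor in Theorem~\ref{thm:free} if $n\geq2N$. Neither can be lowered by taking $A$ to be trivial.
\end{remark}

\begin{proof}
Let $x,y\in\{0,1\}^n$ differ in $K$ positions. For Theorem~\ref{thm:gaussian}, take the empty and the full configuration, so that $K=n$. For Theorem~\ref{thm:free}, take two disjoint configurations of $N$ particles, so that $K=2N$. For $\varepsilon\in(0,1)$ let
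\begin{equation}
\rho_{AB}=(1-\varepsilon)\,|0\rangle\langle0|\otimes|x\rangle\langle x|+\varepsilon\,|1\rangle\langle1|\otimes|y\rangle\langle y|,\qquad\tau_A=|0\rangle\langle0|.
\end{equation}
The state $\pi_B$ is diagonal, with $\langle x|\pi_B|x\rangle=(1-\varepsilon)^K$ and $\langle y|\pi_B|y\rangle=\varepsilon^K$. With $\kappa=\alpha+K(1-\alpha)$ and the free state $\sigma_B=|x\rangle\langle x|$, we find
\begin{equation}
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\pi_B)=\frac{\kappa\log(1-\varepsilon)}{\alpha-1},\qquad
\DD_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)=\frac{\alpha\log(1-\varepsilon)}{\alpha-1}.
\end{equation}
Their ratio is $\kappa/\alpha=1+K(1-\alpha)/\alpha$. If $A$ is discarded, the second divergence is unchanged and the first becomes $\frac1{\alpha-1}\log[(1-\varepsilon)^\kappa+\varepsilon^\kappa]$. Since $\kappa>1$, the ratio tends to $\kappa/\alpha$ as $\varepsilon\to0$.
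\end{proof}

The same example on $k$ qubits shows that $K=k$ is optimal in Remark~\ref{rem:product}.

\begin{remark}[Pairing and bosons]
Theorem~\ref{thm:free} fails if the minimum is taken over all Gaussian states. The two-particle state $m^{-1/2}\sum_{j=1}^mc_{2j-1}^\dagger c_{2j}^\dagger|0\rangle$ has fidelity $(1-1/m)^{m-1}\geq1/e$ with the Gaussian state $\prod_j(\sqrt{1-1/m}+m^{-1/2}c_{2j-1}^\dagger c_{2j}^\dagger)|0\rangle$. Its fidelity with its own free state is at most $m^{-2}$.

Theorem~\ref{thm:gaussian} has no bosonic analogue, even for one mode. For $m\geq2$, the mixture of number states $(1-\varepsilon)|0\rangle\langle0|+\varepsilon|m\rangle\langle m|$ has the first and second moments of the thermal state with mean photon number $m\varepsilon$. As $\varepsilon\to0$, the ratio of its divergences from this state and from the vacuum tends to $1+m(1-\alpha)/\alpha$, which is unbounded in $m$.
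\end{remark}

\section{AI Statement}
This note, including its proofs, was produced by an AI model. It has not been checked by a human reader or a proof assistant.

\appendix

\section{The scalar inequality}\label{app:scalar}
We prove Lemma~\ref{lem:scalar}. If $\omega_{ab}=0$, then $u_{ab}=u_{ba}=KP_{ab}$ and both claims are equalities. So let $\omega=\omega_{ab}>0$, and define
\begin{equation}
r=\Big(\frac{P_{ba}}{P_{ab}}\Big)^{1/4}>1,\qquad v=\frac{1+\omega}{1-\omega}>1.
\end{equation}
Since $\nu_b+\bar\nu_a=1-\omega$, we have $4P_{ab}\leq(1-\omega)^2$. With $P_{ba}=P_{ab}+\omega$, this is equivalent to $v\leq r^2$. Using $P_{ab}=\omega/(r^4-1)$, we rescale the three quantities in the lemma as
\begin{equation}
g=\frac{u_{ab}}\omega=\frac{K(1+v)}{2(r^4-1)},\qquad h=\frac{u_{ba}}\omega=\frac{r^4}v\,g,\qquad y=\frac{m_K(P_{ba},P_{ab})}\omega=\frac1{r^{4/K}-1}.
\end{equation}
The first claim follows from
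\begin{equation}\label{eq:gap}
h-g=\frac K2\Big(1+\frac{r^4-v^2}{v(r^4-1)}\Big)\geq2.
\end{equation}

Put $\theta=1/K\leq1/4$ and $x=4\theta\log r$, so that $y=1/(e^x-1)$. Bernoulli's inequality gives $r^2-1=(e^{2x})^{K/4}-1\geq\frac K4(e^{2x}-1)$. Together with $v\leq r^2$ this yields
\begin{equation}\label{eq:gy}
g\leq\frac K{2(r^2-1)}\leq\frac{2y}{e^x+1}.
\end{equation}
In particular $y\geq g/2$. Moving $g/2$ to the right and squaring shows that~\eqref{eq:scalar} is equivalent to $\Delta\geq0$, where
\begin{equation}
\Delta=2y^2-2yg+g^2+g-gh.
\end{equation}

First let $K=4$. Then $y=1/(r-1)$, and~\eqref{eq:gap} gives
\begin{align}
\frac\Delta g=\frac{2y^2}g-2y+1-(h-g)
&=\frac{(r+1)(r^2-v)}{(r-1)(1+v)}-\frac{2(r^4-v^2)}{v(r^4-1)}\\
&=\frac{r^2-v}{(1+v)(r^4-1)}\Big[(r+1)^2(r^2+1)-2\Big(1+r^2+v+\frac{r^2}v\Big)\Big].
\end{align}
For $1\leq v\leq r^2$ we have $v+r^2/v\leq1+r^2$. Since $(r+1)^2\geq4$, the bracket is nonnegative.

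It remains to show that $\theta^2\Delta$ is nonincreasing in $\theta\in(0,1/4]$ at fixed $r$ and $v$. The numbers $g_0=\theta g$ and $h_0=\theta h$ do not depend on $\theta$. With $y_0=\theta y$,
\begin{equation}
\theta^2\Delta=2y_0^2-2y_0g_0+g_0^2+\theta g_0-g_0h_0,\qquad\frac{d(\theta^2\Delta)}{d\theta}=(4y_0-2g_0)\frac{dy_0}{d\theta}+g_0.
\end{equation}
By~\eqref{eq:gy} we have $4y_0-2g_0\geq2e^xg_0$. Comparing power series shows that $xe^x-e^x+1\geq\cosh x-1$, so
\begin{equation}
-\frac{dy_0}{d\theta}=\frac{xe^x-e^x+1}{(e^x-1)^2}\geq\frac{\cosh x-1}{(e^x-1)^2}=\frac{e^{-x}}2.
\end{equation}
The derivative of $\theta^2\Delta$ is therefore at most $-g_0+g_0=0$. \qed

\section{Singular states}\label{app:singular}
By Wick's theorem, a Gaussian state is a polynomial in its covariance matrix. So in Theorems~\ref{thm:gaussian} and~\ref{thm:free} the state $\pi_B$ depends continuously on $\rho_B$. Let $\Pi=\id$ or $\Pi=\Pi_N$, respectively, and put
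\begin{equation}
\rho^\varepsilon_{AB}=(1-\varepsilon)\rho_{AB}+\varepsilon\,\tau_A\otimes\frac{\Pi}{\tr[\Pi]},\qquad\varepsilon\in(0,1).
\end{equation}
The marginal $\rho_B^\varepsilon$ is supported in the range of $\Pi$, and the occupation numbers of its normal modes lie strictly between zero and one. It therefore matches a state $\pi_B^\varepsilon\in\cE$. For $\sigma_B\in\cE$, inequality~\eqref{eq:general} reads
\begin{equation}
\big\|(\rho^\varepsilon_{AB})^{p/2}(\tau_A\otimes\pi^\varepsilon_B)^{q/2}\big\|_{2/(p+q)}\geq\big\|(\rho^\varepsilon_{AB})^{p/2}(\tau_A\otimes\sigma_B)^{q/2}\big\|_{2/(p+q)}^{\,1+Kq/p}.
\end{equation}
Both sides are continuous in the states involved. The inequality thus persists at $\varepsilon=0$ and for all $\sigma_B$ in the closure of $\cE$. This closure is compact, so the minima are attained. The same argument extends Remark~\ref{rem:product} to singular marginals.

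\end{document}
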